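# How often must a driver come back? Discounted waits with few stops per node

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the time-dependent shortest path problem with discounted waits, a driver may rest at nodes and only driving time is counted. We consider consistent (FIFO) networks in which the total wait at each node, summed over all visits, is bounded. It can then pay to split the allowance of a node among several stops, and we ask how many are needed. Suppose that waiting is allowed at $n$ nodes. Let $\gamma(n,r)$ be the fraction of the waiting time of a solution that can always be kept, without finishing later, when at most $r$ stops are made at each node. We prove that $\gamma(n,r)=(2+o(1))\sqrt{r/n}$ as $r/n\to0$. For each fixed $k\ge1$ and large $n$, the loss $1-\gamma(n,n^k)$ lies between $2^{-k-5}$ and $2^{7-k}$. Hence, for fixed $\epsilon$ and large $n$, keeping a fraction $1-\epsilon$ takes $n^{\log_2(1/\epsilon)+O(1)}$ stops per node in the worst case. For fixed $n\geq 2$, the loss is $\Theta(1/r)$. We also show that, unless $\mathcal P=\mathcal{NP}$, the problem has no polynomial-time constant-factor approximation even on a graph with five nodes.

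**keywords:** Time-dependent networks; Shortest paths; Waiting; Bounded preemption; Worst-case analysis.

## 1 Introduction

A driver who crosses a congested network can often spend less time at the wheel by resting while a jam clears. Omer and Poss [11] formalized this as a shortest path problem in which waits are bounded but free. In their main model, the bound at a node applies to each visit separately. At the end of their article they introduce a second model, TWTDSP, in which it applies to the sum over all visits. This is the appropriate model when a wait is useful because of something that gets used up, such as the work to be done at a branch office or the interest of a museum.

Since coming back to a node no longer renews its allowance, one may wonder why the driver should ever stop there twice. The reason is timing. The driver may leave early to catch a lull in the traffic and spend the rest of the allowance later. An itinerary that returns many times to the same museum is hard to sell, however, so we would like to know what is lost by allowing only $r$ stops at each node.

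### Literature review

Orda and Rom [13] compared several waiting policies in time-dependent networks. Cai et al. [4] and Dean [6] gave dynamic programs for minimum-cost paths when each wait is bounded. Bounds on each wait have also been studied in temporal graphs, by Casteigts et al. [5] and more recently by Kammer and Meintrup [10].

When only the total wait is bounded, travel time can be minimized in polynomial time in consistent networks with continuous piecewise linear travel times [12]. He et al. [9] identify polynomial and $\mathcal{NP}$-Hard cases when a limit or penalty applies to the total wait on a subset of nodes. For TWTDSP, Omer and Poss [11] prove inapproximability by a reduction from HAMILTONIAN CYCLE. They also exhibit an optimal path that contains a cycle, but that path makes a single stop. We know of no earlier bound on the value of repeated stops.

The closest questions come from scheduling and vehicle routing. Alon et al. [1] showed that, among $n$ jobs with time windows, preempting each job at most $k$ times keeps a fraction $\Omega(1/\log_{k+1}n)$ of the optimal value, and that this is tight. Archetti et al. [2] showed that splitting deliveries saves at most half of the routing cost. Our setting differs in that the driver can change nodes cheaply only at times dictated by the traffic, and the price of limiting the splits turns out to be much higher.

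### Our contributions

Call a node a *site* if waiting is allowed there. Let $\gamma(n,r)$ be the fraction of the waiting time that can always be kept, without finishing later, in a consistent network with $n$ sites when $r$ stops per site are allowed. We estimate it in three regimes.

| Stops per site | Worst case | Statement |
|---|---|---|
| $r/n\to0$ | $\gamma=(2+o(1))\sqrt{r/n}$ | Theorem 1 |
| $r=n^k$, with $k$ fixed and $n$ large | $2^{-k-5}\le1-\gamma\le2^{7-k}$ | Theorem 2 |
| $r\to\infty$, with $n\ge2$ fixed | $1-\gamma=\Theta(1/r)$ | Proposition 5 |

Thus one stop per site may keep only about $2/\sqrt n$ of the useful time, and order $n$ stops are needed to keep a constant fraction. After that, each further factor of $n$ halves the loss, up to a bounded overall factor. In particular, no fixed polynomial number of stops makes the loss vanish as $n$ grows. The same estimates hold for the worst-case additional driving time, measured as a fraction of the bound on the total wait.

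The guarantees use only consistency. They depend neither on the graph nor on the number of breakpoints of the travel time functions. They are structural, in that they transform a given solution and do not find a good one. Indeed, we show that TWTDSP is hard to approximate even with two sites.

Our proofs use the minimax theorem [14], the Shapley–Folkman lemma [15], the moving-knife rule of Dubins and Spanier [7], and an energy increment argument of the kind used in the regularity lemma for words [3].

### Organization of the article

Section 2 defines the problem, and Section 3 turns it into a question about words. Sections 4 and 5 treat few and polynomially many stops. Section 6 gives bounds that hold for every $n$, and Section 7 proves the hardness result.

## 2 Problem definition and notations

An instance consists of a directed graph with origin $o$ and destination $d$, an integer bound $W$, an integer allowance $W_v\ge0$ for each node $v$, and a travel time function $C_e:\mathbb R_+\to[1,\infty)$ for each arc $e$. As in [11], each $C_e$ is continuous, piecewise affine and eventually constant. We make the following assumption throughout.

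**Assumption 1** (Consistency). *For every arc $e$, the function $t\mapsto t+C_e(t)$ is nondecreasing.*

A *solution* $(p,w)$ consists of a walk $p=(v_1,\dots,v_{|p|})$ from $o$ to $d$ and of waits $w_1,\dots,w_{|p|}\ge0$. Its departure times are $t_1=w_1$ and $t_{i+1}=t_i+C_{v_iv_{i+1}}(t_i)+w_{i+1}$. We write $t(p,w)=t_{|p|}$ for its completion time and $|w|=\sum_iw_i$ for its total wait. Its driving time is
$$T(p,w)=t(p,w)-|w|.$$
The solution is *feasible* if $|w|\le W$ and $\sum_{i:v_i=v}w_i\le W_v$ for every node $v$. Problem TWTDSP asks for the least driving time of a feasible solution, denoted opt.

A *site* is a node with $W_v>0$, and $n$ always denotes a bound on the number of sites. A *stop* is an index $i$ with $w_i>0$. An *$r$-stop solution* has at most $r$ stops at each node, but may pass through a node any number of times. Let $\mathrm{opt}_r$ be the infimum of $T$ over feasible $r$-stop solutions.

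We define $\gamma(n,r)$ as the supremum of the numbers $c\le1$ with the following property: for every instance with at most $n$ sites and every feasible solution $(p,w)$, some feasible $r$-stop solution $(p',w')$ satisfies
$$t(p',w')\le t(p,w)\quad\text{and}\quad|w'|\ge c\,|w|.$$
The definition gives at once
$$\mathrm{opt}_r\le\mathrm{opt}+(1-\gamma(n,r))\,W.\tag{1}$$

## 3 From routes to words

All intervals below have the form $[x,x')$, and $|\cdot|$ also denotes Lebesgue measure. A *word* of length $\omega$ on $n$ letters is a map $\sigma:[0,\omega)\to\{1,\dots,n\}$ that is constant on each interval of some finite partition. Its maximal intervals of constancy are its *runs*. We set $X_v=\sigma^{-1}(v)$ and $a_v=|X_v|$.

A *stay at $v$* is an interval such that the first and the last run that it meets both carry the letter $v$. These two runs may coincide. A *plan* is a finite family of disjoint stays, and an *$r$-plan* has at most $r$ stays at each letter. If $z_v$ is the total length of the stays at $v$, the *value* of the plan is
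$$\sum_v\min(a_v,z_v).$$
Let $\mathrm{val}_r(\sigma)$ be the supremum of the values of $r$-plans.

The word of a solution lists its stops in order, giving stop $i$ an interval of length $w_i$ with letter $v_i$. A stay then represents a part of the trip that can be replaced by remaining at one node.

**Proposition 1.** *(i) If every word on $n$ letters satisfies $\mathrm{val}_r(\sigma)\ge c\,\omega$, then $\gamma(n,r)\ge c$.*

*(ii) If a word $\sigma$ on $n$ letters has rational run lengths, then $\gamma(n,r)\le\mathrm{val}_r(\sigma)/\omega$. Moreover, the supremum of $(\mathrm{opt}_r-\mathrm{opt})/W$ over instances with at most $n$ sites is at least $1-\mathrm{val}_r(\sigma)/\omega$.*

All our upper bounds on $\gamma$ come from (ii), so they also show that the resulting estimates in (1) are tight. The proof needs one lemma for each direction.

**Lemma 1.** *Let $(p,w)$ be a solution, feasible or not. Take an $r$-plan of its word and numbers $0\le z'_v\le z_v$. Some $r$-stop solution waits exactly $z'_v$ in total at each node $v$ and finishes no later than $(p,w)$.*

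*Proof.* Let $[x,x')$ be a stay at $v$. The original driver is at $v$ at the moments corresponding to the two ends of the stay, and at least $x'-x$ time units separate these moments. The new driver follows $p$ without waiting, except that each such part of the trip is replaced by one wait at $v$ of length at most $x'-x$. We choose these waits so that they sum to $z'_v$ at each $v$. By induction along the route, the new driver is never later than the original one: a replacement takes no longer than the part it replaces, and Assumption 1 preserves the order across each arc. □

Conversely, let $\sigma$ have $R$ runs of integer lengths. Let run $i$ be $[x_{i-1},x_i)$, with letter $u_i$. We build a network whose nodes are the letters and two further nodes $u_0=o$ and $u_{R+1}=d$. For $0\le i\le R$, *connection $i$* is the arc $(u_i,u_{i+1})$ at time $\tau_i=x_i+i$. The arcs of the network are those that carry a connection.

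Set $H=\omega+R+1$. For integer $t$, let $C_e(t)=1+\tau-t$, where $\tau\ge t$ is the time of the next connection on $e$, and let $C_e(t)=H$ if there is none. Interpolate linearly between integers. All slopes are integers and are at least $-1$, so the network is consistent. The functions have $O(R)$ pieces in total. We set $W=\omega$ and $W_o=W_d=0$, and leave the other allowances free.

The *timetable solution* takes every connection exactly on time. Its word is $\sigma$ and it finishes at time $H$.

**Lemma 2.** *In this network, every feasible $r$-stop solution satisfies one of the following:*

*(a) $T(p,w)\ge H$ and $t(p,w)>H$;*

*(b) $t(p,w)\ge H$, and $|w|\le R+\sum_v\min(W_v,z_v)$ for some $r$-plan of $\sigma$.*

*Proof.* If an arc is entered at least one time unit after its last connection, it costs $H$ and (a) holds. Otherwise, assign a traversal of $e$ that begins at time $t$ to the first connection $i$ on $e$ with $t<\tau_i+1$. The traversal ends at time $\tau_i+1$ or later. The next traversal is therefore assigned to some $i'>i$, and the node between the two is $u_{i+1}=u_{i'}$. Hence $[x_i,x_{i'})$ is a stay at this node, and the wait there is at most
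$$\tau_{i'}-\tau_i=(x_{i'}-x_i)+(i'-i).$$
The first and last traversals are assigned to $0$ and $R$. So $t(p,w)\ge\tau_R+1=H$, and the terms $i'-i$ sum to $R$. The stays that correspond to stops form the required $r$-plan. □

*Proof of Proposition 1.* For (i), apply Lemma 1 with $z'_v=\min(a_v,z_v)$. The new solution waits no more than the old one at any node, so it is feasible.

For (ii), scale the run lengths to integers and take $W_v=a_v$ in the network above. The timetable solution is feasible, waits $\omega$ and drives $R+1$. Lemma 2 gives
$$\gamma(n,r)\le\frac{\mathrm{val}_r(\sigma)+R}{\omega}\quad\text{and}\quad\mathrm{opt}_r-\mathrm{opt}\ge\omega-\mathrm{val}_r(\sigma)-R.$$
Further scaling makes $R/\omega$ arbitrarily small. □

We will build plans with the following form of loop erasure. A *cluster* of $v$ is a nonempty finite union of intervals contained in $X_v$. Its *hull* is the smallest interval that contains it. To *sweep* a finite family of disjoint clusters, we repeatedly take the leftmost uncovered point $x$ of their union, say in cluster $Y$, and add the stay $[x,\sup Y)$.

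**Observation 1.** *A sweep produces disjoint stays that cover all the clusters. It creates at most one stay for each cluster, at the letter of that cluster and inside its hull.*

## 4 Few stops per site

**Theorem 1.** *For $n\ge2$ and $1\le r\le n$,*
$$\frac1{12}\sqrt{\frac rn}\le\gamma(n,r)\le2\sqrt{\frac r{n-1}}+\frac1{n-1}.$$
*Moreover, $\gamma(n,r)=(2+o(1))\sqrt{r/n}$ as $r/n\to0$.*

The upper bound comes from a ring road.

**Example 1.** Repeat $1,2,\dots,n$ exactly $q$ times, with runs of length 1, so that $a_v=q$ and $\omega=nq$. In an $r$-plan, the stays that lie inside a run have total length at most $nr$. Every other stay is longer than $n-1$. There are at most $nq/(n-1)$ of these, and each adds at most $q$ to the value. Hence $\mathrm{val}_r/\omega\le r/q+q/(n-1)$. Taking $q=\lceil\sqrt{r(n-1)}\,\rceil$ gives the upper bound of Theorem 1.

Call a stay at $v$ *long* if its length is at least $a_v$. The example shows the two ways of collecting value: a few long stays, or many short ones. We first prove that one of the two always works.

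**Lemma 3.** *For $r\le n$, every word on $n$ letters satisfies $\mathrm{val}_r(\sigma)\ge\frac{\omega}{12}\sqrt{r/n}$.*

*Proof.* Normalize $\omega=1$. We may assume that $\mathrm{val}_r(\sigma)<1/4$. Let $m=\lceil2\sqrt{rn}\,\rceil\le3\sqrt{rn}$. We build a plan from left to right, calling $v$ *active* while $a_v\ge1/(4n)$ and $z_v<a_v$.

Each phase takes the shortest interval $J$, starting where the previous one ended, in which the active letters occupy measure $1/(2m)$. If an active letter has a long stay in $J$, we add that stay and call the phase long. Otherwise we sweep the nonempty sets $X_v\cap J$ of the active letters and call the phase short. We halt after $r$ short phases, or when no interval $J$ exists. A letter receives at most one stay per phase and becomes inactive after a long stay, so the result is an $r$-plan.

Suppose that there are $r$ short phases. Their stays have total length at least $r/(2m)$. Each such stay at $v$ is shorter than $a_v$ and is added while $z_v<a_v$, so those at $v$ total less than $2a_v$. The value is therefore at least $r/(4m)\ge\frac1{12}\sqrt{r/n}$.

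Suppose instead that we run out of intervals. Letters with $a_v<1/(4n)$ occupy measure less than $1/4$. So do letters with $z_v\ge a_v$, because the value is below $1/4$. The letters still active thus occupy more than $1/2$. They occupy at most $1/(2m)$ in each phase and in the leftover part of the word, so there were at least $m$ phases. At least $m-r\ge\sqrt{rn}$ of these were long, and each contributed at least $1/(4n)$. The value is at least $\frac14\sqrt{r/n}$. □

To reach the constant 2, we must use both kinds of stays together.

*Proof of Theorem 1.* Only the asymptotic lower bound remains. Set $\rho=\sqrt{r/n}$ and note that $1/n\le\rho^2$. Fix a small $\delta>0$ with $1/\delta$ an integer, and let $\rho$ be sufficiently small in terms of $\delta$. Consider a word of length 1 with $\mathrm{val}_r(\sigma)\le2\rho$. We show that $\mathrm{val}_r(\sigma)\ge(2-O(\delta))\rho$.

**Medium letters.** Let $M=(24/\delta)^2$. Keeping only the runs of letters with $a_v>M/n$ gives a word on $\lfloor n/M\rfloor\ge r$ letters. Its plans extend to plans of $\sigma$ whose stays are no shorter. By Lemma 3, its length is at most $24/\sqrt M=\delta$. Letters with $a_v<\delta/n$ also occupy at most $\delta$.

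Call the remaining letters *medium*. By the Cauchy–Schwarz inequality, their squares $a_v^2$ sum to at least $(1-4\delta)/n$. We can therefore cut the word into $1/\delta$ intervals $J$, each satisfying
$$\sum_{v\text{ medium}}a_v\,|X_v\cap J|\ge\frac{\delta(1-4\delta)}n.\tag{2}$$

**Long stays.** Treat these intervals in turn. In each one, choose disjoint long stays at distinct medium letters not used before, so as to maximize the sum of their $a_v$. Let $L\le2\rho$ be the total value obtained. Fix an interval $J$ that contributes at most $\delta L$.

Let $v$ be a medium letter that occurs in $J$ and was never used. Let $x_0$ be the first point of $X_v\cap J$, and let $x_i$ be the first point of $X_v\cap J$ at or after $x_{i-1}+a_v$. This defines points $x_0,\dots,x_{R_v}$, which split $X_v\cap J$ into $R_v+1$ clusters with hulls of length at most $a_v$. For small $\eta>0$, the intervals $[x_{i-1}+\eta,x_i+\eta)$ are $R_v$ disjoint long stays at $v$ in $J$. Call $v$ *regular* if $a_vR_v\le(1+\delta)\delta L$, and *exceptional* otherwise.

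We claim that at most $\delta L/c$ exceptional letters have $a_v\in[c,(1+\delta)c)$. Each of them has $R_v\ge q:=\lfloor\delta L/c\rfloor+1$. If there were $q$ of them, we could apply the moving-knife rule: for $i=1,\dots,q$, choose among the remaining letters the one whose $i$-th long stay ends first, and keep that stay. The kept stays are disjoint and have value at least $qc>\delta L$, which contradicts the maximality of our choice in $J$.

The range $[\delta/n,M/n]$ is covered by $O_\delta(1)$ such classes. Hence the used and the exceptional letters together occupy measure $O_\delta(\rho)$, and they contribute $O_\delta(\rho/n)$ to (2). It follows that
$$\sum_{v\text{ regular}}a_v\,|X_v\cap J|\ge\frac{\delta(1-5\delta)}n.\tag{3}$$

**Short stays.** Set $L'=(1+\delta)L+\delta\rho$. For regular $v$ we have $a_v\le M\rho^2\le\delta^2\rho$, and thus $a_v(R_v+1)\le\delta L'$. Let
$$f_v=\frac{ra_v}{\delta L'}\le\frac{M\rho}{\delta^2}\le\delta^2.$$
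Since $f_v\le\min(1,r/(R_v+1))$, the $r$ largest clusters of $v$ hold at least a fraction $f_v$ of $X_v\cap J$. Keep only these, and shrink them so that they hold exactly this fraction. The kept clusters of $v$ then have measure at most $\delta^2a_v$. By (3), all the kept clusters together have measure $S\ge(1-5\delta)\rho^2/L'$.

Sweep these clusters, with one modification: as soon as $z_v\ge\delta a_v$, discard the uncovered part of the clusters of $v$. The measure discarded for $v$ is at most $\delta z_v$, so $S\le(1+\delta)\sum_vz_v$. Every stay at $v$ has length at most $a_v$, so $z_v\le(1+\delta)a_v$. The sweep therefore has value at least $S/(1+\delta)^2$.

Finally, add the long stays chosen outside $J$. They use other letters and have value at least $(1-\delta)L$. We obtain an $r$-plan of value at least
$$(1-O(\delta))\Bigl(L'+\frac{\rho^2}{L'}\Bigr)-\delta\rho\ge(2-O(\delta))\rho.\qquad\square$$

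## 5 Polynomially many stops per site

**Theorem 2.** *For every integer $k\ge1$ there is $n_0(k)$ such that, for all $n\ge n_0(k)$,*
$$2^{-k-5}\le1-\gamma(n,n^k)\le2^{7-k}.$$

Applying the theorem with $k=\lceil\log_2(1/\epsilon)\rceil+7$ and, when it is positive, with $k=\lceil\log_2(1/\epsilon)\rceil-6$ gives the following.

**Corollary 1.** *Fix $0<\epsilon<1$. For large $n$, the least $r$ with $\gamma(n,r)\ge1-\epsilon$ satisfies*
$$n^{\log_2(1/\epsilon)-6}\le r\le n^{\log_2(1/\epsilon)+8}.$$

Both halves of the proof use the dual expression of the loss of a plan,
$$\omega-\sum_v\min(a_v,z_v)=\sum_v(a_v-z_v)_+=\max_{y\in[0,1]^n}y\cdot(a-z).\tag{4}$$
We call $y_v$ the *weight* of letter $v$. Each stay $I$ at $v$ contributes $\int_I(y_{\sigma(x)}-y_v)\,dx$ to $y\cdot(a-z)$, and the uncovered points contribute the integral of their weight.

We start with the construction. It nests ring roads inside one another, with weights chosen so that every shortcut is costly.

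**Proposition 2.** *Let $L,q\ge2$ be integers with $n\ge Lq$ and $r\le q^{L-1}/2$. Then $1-\gamma(n,r)\ge2^{-L-3}$.*

*Proof.* For $1\le j\le L$, let $g_j=1/(2i(i+1))$ with $i=\min(j,L+1-j)$, and let $y_j=g_1+\dots+g_j\le1$. Define
$$M_L=1,\qquad M_j=\frac{g_{j+1}}{g_j+g_{j+1}}\,M_{j+1}\quad(1\le j<L),\qquad M_0=0,$$
and $m_j=M_j-M_{j-1}$. Then $m_{j+1}g_{j+1}=M_jg_j$, so $M_{j+1}g_{j+1}=M_jg_j+M_jg_{j+1}$. By induction,
$$m_{j+1}(y_{j+1}-y_j)=M_jg_j=m_1y_1+\sum_{i<j}m_i(y_j-y_i)\qquad(1\le j<L).\tag{5}$$
Since $g_1=g_L$, we also have
$$\frac1{m_1}=\prod_{j<L}\frac{g_j+g_{j+1}}{\sqrt{g_jg_{j+1}}}\le2^{L-1}\prod_{i\ge1}\frac{(i+1)^2}{i(i+2)}=2^L.$$
Indeed, each factor equals $2$ or $2(i+1)/\sqrt{i(i+2)}$, and each $i$ occurs at most twice. As $y_1=1/4$, we get $m_1y_1\ge2^{-L-2}$.

Now take $L$ classes of $q$ letters. The letters $\ell_{j,1},\dots,\ell_{j,q}$ of class $j$ all receive weight $y_j$. Let $U_0$ be empty and let
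$$U_j=\ell_{j,1}\,U_{j-1}\,\ell_{j,2}\,U_{j-1}\cdots\ell_{j,q}\,U_{j-1}.$$
Our word is $U_L$, where each run of class $j$ has length $m_jq^{j-L-1}$. It contains $q^{L-j}$ copies of $U_j$. Class $j$ occupies measure $m_j$, and the total length is 1.

Consider a stay $I$ at a letter $v$ of class $j$ whose first and last runs lie $h\ge0$ copies of $U_j$ apart. Up to parts of these two runs, $I$ consists of the contents of $h$ copies of $U_j$, together with $h$ runs of class $j+1$ and possibly runs of higher classes. By (5),
$$\int_I(y_{\sigma(x)}-y_v)\,dx\ge hq^{j-L}\Bigl(m_{j+1}(y_{j+1}-y_j)-\sum_{i<j}m_i(y_j-y_i)\Bigr)=hq^{j-L}m_1y_1$$
when $h\geq 1$, and the integral is 0 when $h=0$.

Class 1 occupies measure $hq^{j-L}m_1$ in $I$, plus at most the length of one run if $j=1$. So every stay contributes at least $y_1$ times the measure of class 1 that it covers, with an exemption of $m_1q^{-L}$ for each stay at a letter of class 1. Uncovered points of class 1 also contribute at rate $y_1$. An $r$-plan has at most $qr$ exemptions, and therefore
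$$y\cdot(a-z)\ge m_1y_1\bigl(1-rq^{1-L}\bigr)\ge2^{-L-3}.$$
We conclude by (4) and Proposition 1(ii). □

For the converse, we first show that it is enough to handle one weight vector at a time. We use two classical facts.

- If $Y,Z\subseteq\mathbb R^n$ are nonempty and convex, $Y$ is compact and $f$ is affine in each argument, then $\inf_Z\max_Yf=\max_Y\inf_Zf$ [14].
- If $Z_1,\dots,Z_m\subseteq\mathbb R^n$, every point of $\sum_j\operatorname{conv}Z_j$ is a sum of points $\xi^j\in\operatorname{conv}Z_j$ with $\xi^j\in Z_j$ for all but at most $n$ indices (the Shapley–Folkman lemma [15]).

**Lemma 4.** *Suppose that, for every word on $n$ letters and every $y\in[0,1]^n$, some $s$-plan satisfies $y\cdot(a-z)\le\beta\omega$. Then $1-\gamma(n,ms)\le\beta+n/m$ for every integer $m\geq 1$.*

*Proof.* Cut a word into $m$ blocks of equal length. Let $a^j$ be the vector $a$ of block $j$, and let $Z_j$ be the set of vectors $z$ of its $s$-plans. For any $\eta>0$, the minimax theorem and (4) give $\zeta^j\in\operatorname{conv}Z_j$ with
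$$\sum_v(a^j_v-\zeta^j_v)_+\le(\beta+\eta)\,\omega/m.$$
Hence $\zeta=\sum_j\zeta^j$ satisfies $\sum_v(a_v-\zeta_v)_+\le(\beta+\eta)\omega$. Write $\zeta=\sum_j\xi^j$ as in the Shapley–Folkman lemma. Use the plan behind $\xi^j$ in each block where $\xi^j\in Z_j$, and the empty plan in the other blocks. Each of the latter adds at most $\omega/m$ to the loss. We obtain an $ms$-plan with loss at most $(\beta+\eta+n/m)\omega$, and Proposition 1(i) applies. □

Fix $y$ from now on. For an interval $J$, let $\mu(J)$ and $b(J)$ be the mean and the maximum of $y_{\sigma(x)}$ over $J$. Call a word *tight* if every stay $I$ at a letter $v$ that meets more than one run has $\mu(I)>y_v$. In a tight word, every stay $I$ at $v$ thus has $\mu(I)\ge y_v$.

**Lemma 5.** *The hypothesis of Lemma 4 holds for all words if it holds for tight words.*

*Proof.* If a stay at $v$ violates tightness, extend it to whole runs at both ends, which preserves the violation, and overwrite it with $v$. This lowers the number of runs and does not lower $y\cdot a$. Repeating the operation leads from $\sigma$ to a tight word $\sigma'$. At every stage, each run of the current word is a stay of $\sigma$ at the same letter.

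Take an $s$-plan of $\sigma'$ and extend its stays to whole runs of $\sigma'$. Two stays that now overlap had endpoints in a common run, so they are at the same letter and we merge them. The result is an $s$-plan of $\sigma$ in which no $z_v$ has decreased. □

Define the *spread* of an interval by $\Phi(J)=\sqrt{b(J)-\mu(J)}$. The *mean spread* of a partition of the word into intervals is $\frac1\omega\sum_J|J|\,\Phi(J)$.

**Lemma 6.** *If a word has a partition into $s$ intervals with mean spread at most $\beta$, then some $s$-plan satisfies $y\cdot(a-z)\le2\beta\omega$.*

*Proof.* In each interval $J$, sweep the nonempty sets $X_v\cap J$ with $y_v\ge b(J)-\Phi(J)$. A covered point contributes at rate at most $\Phi(J)$. By Markov's inequality, the uncovered points have measure at most $\Phi(J)|J|$, and they contribute at rate at most 1. □

The next lemma is the heart of the proof. In a tight word, a letter heavier than the local mean cannot be scattered across a homogeneous interval. Zooming in by a factor of about $n$ should thus eliminate all such letters and bring the maximum down to the former mean, which halves the spread on average. The difficulty is that the mean moves while we zoom. We handle this by following many overlapping zooms at once.

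**Lemma 7.** *For every integer $k\ge1$ there is a constant $K_k$ such that every tight word on $n$ letters has a partition into at most $K_kn^{k+1/2}$ intervals with mean spread at most $10\cdot2^{-k}$.*

*Proof.* Set
$$\epsilon=2^{-k},\qquad\delta=\Bigl(\frac\epsilon{8k}\Bigr)^2,\qquad B=2^{2k+1},\qquad\eta=\frac\delta{2B},\qquad Q=\Bigl\lceil\frac1{\epsilon\eta^2}\Bigr\rceil,$$
and let $N$ be the least integer with $(B/2)^N\ge n/\epsilon$.

**The partition.** Call $J=[x_0,x_1)$ *even* if
$$\Bigl|\int_{x_0}^x\bigl(y_{\sigma(u)}-\mu(J)\bigr)\,du\Bigr|\le\eta|J|\qquad\text{for all }x\in J.$$
Starting from the whole word, we cut each even interval into $B$ equal parts. We cut each uneven interval in two, at a point $x$ that violates the inequality. A branch of this recursion ends as soon as one of the following holds:

1. its current interval has spread at most $\epsilon$;
2. it has made $Q$ uneven cuts;
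3. it has made $kN$ even cuts.

There are at most $2^QB^{kN}$ final intervals. By the minimality of $N$ we have $(B/2)^N\le8^kn$, so
$$B^{kN}=\bigl((B/2)^N\bigr)^{k+1/2}\le(8^kn)^{k+1/2}.$$
This gives the bound on the number of intervals.

Pick a uniform random point of the word, and let $J_0\supset J_1\supset\dots\supset J_{t^*}$ be the intervals of the recursion that contain it. Write $\mu_t,b_t,\Phi_t$ for the mean, maximum and spread of $J_t$. Then $\mu_t$ is a martingale in $[0,1]$ and $b_t$ is nonincreasing. By concavity, $\Phi_t$ is a supermartingale. The mean spread of the partition is $\mathbb E\,\Phi_{t^*}$.

**Uneven cuts are rare.** At an uneven cut, $|\mu_{t+1}-\mu_t|$ has conditional expectation above $2\eta$, so its conditional second moment exceeds $\eta^2$. The expected sum of the squared increments of $\mu_t$ is at most 1. Hence the expected number of uneven cuts is at most $1/\eta^2$, and rule 2 applies with probability at most $\epsilon$.

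**Even cuts eliminate heavy letters.** If $J$ is even, every subinterval of length at least $|J|/B$ has mean at most $\mu(J)+2\eta B=\mu(J)+\delta$. A letter with $y_v>\mu(J)+\delta$ therefore occurs in at most two of the $B$ parts. Otherwise it would have a stay in $J$ that contains a whole part, contradicting tightness.

For a letter $v$, let $c_t(v)$ count the even cuts made at steps $t'<t$ with $y_v>\mu_{t'}+\delta$. By the above, $\mathbf 1\{v\text{ occurs in }J_t\}\,(B/2)^{c_t(v)}$ is a nonnegative supermartingale that starts at 1 or less. Let $\mathcal F$ be the event that, at some step $t$, a letter occurring in $J_t$ has $c_t(v)\ge N$. The maximal inequality and a union bound give
$$\Pr(\mathcal F)\le n(2/B)^N\le\epsilon.$$

**Markers and slots.** Whenever an even cut is made at step $t$, we create a *marker* of level $\mu_t+\delta$. A marker is *alive* at a later step $t'$ if $b_{t'}$ exceeds its level. We put each new marker in the first of the slots $1,2,\dots$ that holds no earlier marker still alive at the current step. If $N$ earlier markers are alive at step $t$, the heaviest letter $v$ of $J_t$ has $c_t(v)\ge N$. So, outside $\mathcal F$, only the first $N$ slots are used.

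**Each reuse of a slot nearly halves the spread.** Fix a slot. Let $t_j$ be the step at which it receives its $j$-th marker, with $t_j=\infty$ if this never happens. These are stopping times. Condition on the history up to a finite $t_j$, and set
$$D=\mu_{t_j}-\mu_{\min(t_{j+1},t^*)}.$$
Then $\mathbb E D=0$ and $D\ge\mu_{t_j}-b_{t_j}=-\Phi_{t_j}^2$. With $\pi=\Pr(D>0)$, this gives $\mathbb E D_+=\mathbb E(-D)_+\le(1-\pi)\Phi_{t_j}^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sqrt{D_+}\le\sqrt{\pi(1-\pi)}\;\Phi_{t_j}\le\tfrac12\Phi_{t_j}.$$

If $t_{j+1}<\infty$, the $j$-th marker is no longer alive at that step. Thus $b_{t_{j+1}}\le\mu_{t_j}+\delta$, and $\Phi_{t_{j+1}}\le\sqrt{D_+}+\sqrt\delta$. Moreover, $\sqrt\delta\le\Phi_{t_j}/(8k)$, because rule 1 did not apply at step $t_j$. With $\theta=\frac12+\frac1{8k}$, and removing the conditioning, we obtain
$$\mathbb E\bigl[\Phi_{t_{j+1}}\mathbf 1\{t_{j+1}<\infty\}\bigr]\le\theta\,\mathbb E\bigl[\Phi_{t_j}\mathbf 1\{t_j<\infty\}\bigr].$$
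Let $\lambda_i$ be the number of markers that slot $i$ receives in all. Since $\Phi_t$ is a supermartingale bounded by 1, it follows that
$$\mathbb E\bigl[\Phi_{t^*}\mathbf 1\{\lambda_i\ge j\}\bigr]\le\theta^{j-1}\qquad\text{for all }i,j\geq 1.\tag{6}$$

**Averaging over the slots.** Let $\mathcal G$ be the event that rule 3 applies and $\mathcal F$ does not occur. On $\mathcal G$ we have $\lambda_1+\dots+\lambda_N=kN$, so
$$\sum_{i\le N}\sum_{j\ge k}\mathbf 1\{\lambda_i\ge j\}\ge\sum_{i\le N}(\lambda_i-k+1)=N.$$
Multiplying by $\Phi_{t^*}$ and using (6), we get
$$\mathbb E\bigl[\Phi_{t^*}\mathbf 1_{\mathcal G}\bigr]\le\frac{\theta^{k-1}}{1-\theta}\le\frac83\,e^{1/4}\,2^{1-k}<7\epsilon.$$
Rule 1, rule 2 and the event $\mathcal F$ each add at most $\epsilon$. Hence $\mathbb E\,\Phi_{t^*}\le10\epsilon$. □

*Proof of Theorem 2.* For the lower bound, apply Proposition 2 with $L=k+2$ and $q=\lfloor n/L\rfloor$. The condition $n^k\le q^{k+1}/2$ holds for large $n$.

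The upper bound is trivial for $k\le2$. For $k\ge3$, let $k'=k-2$. By Lemmas 5, 6 and 7, the hypothesis of Lemma 4 holds with $s=\lfloor K_{k'}n^{k'+1/2}\rfloor$ and $\beta=20\cdot2^{-k'}$. Taking $m=2^{k'}n$ gives
$$1-\gamma(n,ms)\le21\cdot2^{-k'}<2^{7-k}.$$
For large $n$ we have $ms\le n^k$, and $\gamma$ is nondecreasing in $r$. □

## 6 Bounds for every number of sites

Our value of $n_0(k)$ is doubly exponential in $k$. A simpler partition removes this restriction, at the price of a constant factor in the exponent.

**Proposition 3.** *For all integers $n,k\ge1$ and $r\ge2^kn(2n+1)^{6k}$, we have $1-\gamma(n,r)\le3\cdot2^{-k}$.*

*Proof.* Let $J$ be an interval of a tight word with $\Phi(J)>0$, and set $u=\Phi(J)^2/2$. Sweep the nonempty sets $X_v\cap J$ with $y_v\ge b(J)-u$. This cuts $J$ into at most $n$ stays and $n+1$ gaps. For a piece $J'$, let $\xi=(b(J)-\mu(J'))/u$. The average of $\xi$ over the pieces, weighted by length, is 2.

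On a stay, tightness gives $\xi\le1$, and $\Phi(J')\le\sqrt{u\xi}$. On a gap we have $b(J')<b(J)-u$, so $\Phi(J')\le\sqrt{u(\xi-1)}$. In both cases $\Phi(J')\le\sqrt u\,(3+\xi)/4$. The average spread of the pieces is thus at most $\frac54\sqrt u=\sqrt{25/32}\,\Phi(J)$.

Since $(25/32)^3<1/2$, performing $6k$ rounds of such cuts gives at most $(2n+1)^{6k}$ intervals with mean spread at most $2^{-k}$. Now apply Lemmas 6, 5 and 4, with $m=2^kn$. □

In terms of the original objective, this gives a guarantee governed by the ratio $\alpha=W/\min_{e,t}C_e(t)$, which also governs the pseudo-FPTAS that [11] gives for bounds on each visit.

**Proposition 4.** *For $0<\epsilon<1$, there is $r=(2n+1)^{O(\log(2+\alpha/\epsilon))}$ such that $\mathrm{opt}_r\le(1+\epsilon)\,\mathrm{opt}$.*

*Proof.* If $o=d$, both values are 0. Otherwise $\mathrm{opt}\ge\min_{e,t}C_e(t)$, so $W\le\alpha\,\mathrm{opt}$. Combine (1) with Proposition 3, taking the least $k\geq 1$ such that $3\cdot2^{-k}\alpha\le\epsilon$. □

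No finite number of stops removes the loss altogether, even with two sites.

**Proposition 5.** *For all $n\ge2$ and $r\ge1$,*
$$\frac1{8r+2}\le1-\gamma(n,r)\le\frac{n2^n}r.$$

*Proof.* In a tight word, a letter of maximum weight has a single run. The parts on either side of this run are tight words on $n-1$ letters. By induction, each letter has at most $2^{n-1}$ runs. Taking the runs themselves as stays, Lemma 5 shows that Lemma 4 applies with $s=2^{n-1}$ and $\beta=0$. If $r\ge s$, choose $m=\lfloor r/s\rfloor\ge r/2^n$. If $r<s$, the upper bound is trivial.

For the lower bound, alternate $2r$ runs of letter 1, each of length 1, with $2r$ runs of letter 2, each of length $4r$. Then $a_1=2r$ and $a_2=8r^2$. If every stay at 1 of an $r$-plan lies inside a run, then $z_1\le a_1-r$. Otherwise $z_1\ge4r$, so $z_2\le a_2-2r$. In both cases the loss is at least $r=\omega/(8r+2)$. □

## 7 Hardness with two sites

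The inapproximability proof of [11] encodes a Hamiltonian cycle, so it needs a growing number of sites. The freedom to split two allowances is already enough to make TWTDSP hard. Unlike that proof, our reduction uses large numbers, so it does not establish strong $\mathcal{NP}$-Hardness.

**Proposition 6.** *Unless $\mathcal P=\mathcal{NP}$, TWTDSP cannot be approximated in polynomial time within any constant factor, even on a fixed graph with five nodes, two of which are sites.*

*Proof.* Take an instance $c_1,\dots,c_m$ of PARTITION [8] with sum $2A$, and a positive integer $S$. For each $i$, write the block $1\,2\,0\,2\,1$, where the letter 0 has length $Sc_i$ and the other four letters have length 1. Concatenating the blocks gives a word of length $\omega=2SA+4m$ with $R\le5m$ runs. Build the network of Section 3, with $W_0=0$ and $W_1=W_2=SA$. It has five nodes and polynomial size, and its graph does not depend on the instance.

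Suppose that the numbers split into two equal halves. Cover each run of 0 by a stay at 1 or at 2 inside its block, according to the half that contains $c_i$. Then $z_1,z_2\ge SA$. Lemma 1, applied to the timetable solution, gives a feasible solution that waits $2SA$ and finishes by time $H$. Hence $\mathrm{opt}\le H-2SA\le9m+1$.

Suppose that no such split exists. A stay at 1 or 2 contains every run of 0 that it meets. In any plan, one of these two letters therefore has $z_v\le S(A-1)+4m$. By Lemma 2, every feasible solution satisfies
$$T(p,w)\ge H-R-(2SA-S+4m)=S+1.$$
An approximation within a factor $\kappa$ would thus decide PARTITION once we take $S\geq\kappa(9m+1)$. □
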